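\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Optimality of the Sign Mechanism\\
for a Gaussian Mean under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the question of how much Fisher information about the mean of
$X\sim N(\theta,1)$ can survive an $\epsilon$-locally differentially private
mechanism. Kalinin and Steinberger proved that, for $\epsilon\le1.04$, no
mechanism retains more than randomized response applied to the sign of
$X-\theta$. We give a short, self-contained proof of their theorem, valid in the
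larger range $\epsilon\le\log(1+\pi)\approx1.42$. It splits the likelihood of a
single output into its even and odd parts, and needs no quantization, linear
programming, extremal mechanisms or numerical estimates. The argument relies only
on symmetry and on a bound for the density, so it also applies to other symmetric
location models.
\end{abstract}

\section{Introduction}

Suppose that a confidential observation $X$ is drawn from a member of the model
$\cP=\{P_\theta=N(\theta,1):\theta\in\R\}$, and that the statistician sees only a
randomized version $Z$ of it. The conditional law $Q(\cdot|x)$ of $Z$ given $X=x$
is a Markov kernel into an arbitrary measurable space $(\mathcal Z,\mathcal G)$.
For $\epsilon\ge0$, it is called $\epsilon$-locally differentially private if
\begin{equation}\label{eq:LDP}
Q(A|x)\le e^\epsilon Q(A|x')\qquad\text{for all }A\in\mathcal G,\ x,x'\in\R.
\end{equation}
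Let $\cQ_\epsilon$ be the class of these kernels, and let $I_\theta(Q\cP)$ be the
Fisher information at $\theta$ of the resulting model for $Z$. By the work of
\citet{Steinberger24}, the best asymptotic variance of a regular locally private
estimator of $\theta$ is the reciprocal of
\begin{equation}\label{eq:Opt}
\sup_{Q\in\cQ_\epsilon}I_\theta(Q\cP).
\end{equation}

A natural candidate for the maximizer is the \textbf{sign mechanism}, which passes
the sign of $X-\theta$ through the randomized response of \citet{Warner65}. With
$\sgn(0):=1$, it is given by
\begin{equation}\label{eq:sign}
Q^{\mathrm{sgn}}_{\theta,\epsilon}(\{z\}|x):=\frac{1+t\,z\sgn(x-\theta)}2,
\quad z\in\{-1,1\},\qquad\text{where}\quad
t:=\frac{e^\epsilon-1}{e^\epsilon+1}.
\end{equation}
The main theorem of \citet{KS25} states that it attains \eqref{eq:Opt} when
$\epsilon\le1.04$. The purpose of this paper is to give a simple proof of the
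following statement, which contains theirs.

\begin{theorem}\label{thm:main}
Let $\epsilon\le\log(1+\pi)\approx1.42$. Then, for every $\theta\in\R$ and every
$Q\in\cQ_\epsilon$,
\[
I_\theta(Q\cP)\le I_\theta(Q^{\mathrm{sgn}}_{\theta,\epsilon}\cP)
=\frac2\pi\left(\frac{e^\epsilon-1}{e^\epsilon+1}\right)^2 .
\]
\end{theorem}

The idea is as follows. Let $S$ be the score $X-\theta$, rescaled so that
$\E|S|=1$. We show that, almost surely,
\begin{equation}\label{eq:parabola}
\E[S\mid Z]^2\le t^2\bigl(2\,\E[\,|S|\mid Z]-1\bigr),
\end{equation}
and the upper bound follows by taking expectations. The left side of
\eqref{eq:parabola} is governed by the odd part of the likelihood of the output,
and the right side by its even part. Privacy bounds the sum of the sizes of these
two parts, so a large even part forces a small odd part. The complete proof is in
Subsection~\ref{sec:proof}, and Subsection~\ref{sec:general} applies it to other
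location models.

Although the sign mechanism involves the unknown $\theta$, the bound can be reached
by an estimator. \citet[Theorem~2]{KS25} construct a regular two-stage estimator
with asymptotic variance $\pi/(2t^2)$. Their analysis uses the condition
$\epsilon\le1.04$ only to identify this variance with the reciprocal of
\eqref{eq:Opt}. By Theorem~\ref{thm:main}, their estimator is therefore efficient
for all $0<\epsilon\le\log(1+\pi)$.

\subsection{Related Literature}

The closest work is \citet{KS25}, which contains the only earlier proof for
$\epsilon\le1.04$ that we know of. That proof discretizes the Gaussian model by
means of approximation results of \citet{Steinberger24}, passes to the linear
program over staircase mechanisms of \citet{Kairouz16}, and exhibits a dual
solution. Feasibility of the dual solution is reduced to two polynomial
inequalities in three variables, which are settled by examining critical points and
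boundary cases. We owe the form of \eqref{eq:parabola} to that paper: up to the
factor $2t^2/\pi$, the function $2|S|-1$ is the continuous version of their dual
solution. Their quadratic lower bound on partial first moments is also a precursor
of Lemma~\ref{lem:moment} below. Our contribution is the direct verification of
\eqref{eq:parabola} for an arbitrary mechanism, which replaces all of the steps
just listed.

For general models, \citet{Barnes20} bound the private Fisher information starting
from the standard representation of the output score as a conditional expectation,
as we do. \citet{Duchi24} show that the $L^1$-norm of the score determines the
local minimax risk up to constants. \citet{Amorino25} develop extremal mechanisms
on continuous spaces through Choquet's theorem. They prove that the maximal
information is attained, find its asymptotics as $\epsilon\to0$, and give a
semi-infinite dual formulation. \citet{Amorino26} obtain a closed form at fixed
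$\epsilon$ under the assumption that the optimal mechanism is invariant under
exchanging the two staircase levels. This symmetry differs from the reflection of
the input used here, and we assume no invariance of $Q$. For binary testing on
finite alphabets, \citet{Ghazi26} show that some optimal mechanism applies
randomized response to intervals of the likelihood ratio, and they find the
intervals by dynamic programming. Our proof does not rely on any of these results.

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Replacing $Q(\cdot|x)$ by $Q(\cdot|x+\theta)$, we may compute the information at
$\theta=0$. So let $X\sim N(0,1)$, with density $\phi$, and put
\[
m:=\E|X|=\sqrt{2/\pi},\qquad S:=X/m,\qquad Y:=|S|,\qquad K:=2/\pi .
\]
The density of $|X|$ is at most $2\phi(0)=m$, and $m^2=K$. Hence
\begin{equation}\label{eq:Y}
\E[Y]=1\qquad\text{and}\qquad P(Y\le y)\le Ky\quad\text{for all }y\ge0 .
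\end{equation}
Since $e^\epsilon=(1+t)/(1-t)$, the hypothesis $e^\epsilon\le1+\pi=1+2/K$ is
equivalent to
\begin{equation}\label{eq:t}
Kt\le1-t .
\end{equation}

\subsubsection{Evaluating the Fisher information}\label{sec:FI}

This step is standard, and we spell it out because the output space is arbitrary.
Let $\nu:=Q(\cdot|0)$. By \eqref{eq:LDP} and the Radon--Nikodym theorem, the
measure $Q(dz|x)\,dx$ has a jointly measurable density
$q(z|x)\in[e^{-\epsilon},e^\epsilon]$ with respect to $\nu(dz)\,dx$. Applying
\eqref{eq:LDP} to the sections of a measurable subset of $\mathcal Z\times\R^2$
gives $Q(dz|x)\,dx\,dx'\le e^\epsilon Q(dz|x')\,dx\,dx'$, so that
$q(z|x)\le e^\epsilon q(z|x')$ for almost all $(z,x,x')$. Thus, for $\nu$-almost
every $z$, the essential supremum of $q(z|\cdot)$ is at most $(1+t)/(1-t)$ times
its essential infimum. For each such $z$ there are a constant $c>0$ and a
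measurable $f:\R\to[-1,1]$ with
\begin{equation}\label{eq:likelihood}
q(z|x)=c\,\bigl(1+tf(x)\bigr)\qquad\text{for almost all }x .
\end{equation}

Under $P_\theta$, the output has $\nu$-density $\int q(z|x)\phi(x-\theta)\,dx$. As
$q$ is bounded, we may differentiate under the integral. The score at $\theta=0$ is
$\E[Xq(z|X)]/\E[q(z|X)]=\E[X\mid Z=z]$, and therefore
\begin{equation}\label{eq:FI}
I_0(Q\cP)=m^2\,\E\bigl[\E[S\mid Z]^2\bigr].
\end{equation}
For the sign mechanism, Bayes' formula gives
$\E[S\mid Z=z]=\E[S(1+tz\sgn S)]=tz$. Its information is thus $m^2t^2$, which is
the value stated in the theorem.

\subsubsection{Reduction to a single output}

The upper bound comes from the following inequality for one likelihood function.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:t}, and let $R=1+tf(X)$ with $f:\R\to[-1,1]$ measurable. Then
\[
\E[SR]^2\le t^2\Bigl(\E[YR]^2-\E[(Y-1)R]^2\Bigr).
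\]
\end{lemma}

Indeed, take $f$ from \eqref{eq:likelihood}. The conditional law of $X$ given $Z=z$
is then the law of $X$ reweighted by $R/\E[R]$. Dividing the inequality of the
lemma by $\E[R]^2$, we get, almost surely,
\[
\E[S\mid Z]^2\le t^2\Bigl(\E[Y\mid Z]^2-\bigl(\E[Y\mid Z]-1\bigr)^2\Bigr)
=t^2\bigl(2\,\E[Y\mid Z]-1\bigr),
\]
which is \eqref{eq:parabola}. The right side has expectation $t^2$, so
\eqref{eq:FI} yields $I_0(Q\cP)\le m^2t^2$, as required.

\subsubsection{Splitting into even and odd parts}

To prove Lemma~\ref{lem:key} we need one consequence of \eqref{eq:Y}.

\begin{lemma}\label{lem:moment}
Let $G$ be a random variable with values in $[0,1]$, and let $W:=|Y-1|\,G$. Then
\[
\E[W]\le K\qquad\text{and}\qquad\E[W]^2\le2K\,\E[YG].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Y},
\[
\E[W]\le\E|Y-1|=2\,\E[(1-Y)_+]=2\int_0^1P(Y\le y)\,dy\le K .
\]
Moreover, $\E[W\mathbf 1_{\{Y\le y\}}]\le K\min(y,1)$ for all $y\ge0$. For $y\ge1$
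this follows from the bound just proved, and for $y\le1$ it follows from
\eqref{eq:Y}, because $W\le1$ on $\{Y\le1\}$. If $(W',Y')$ is an independent copy
of $(W,Y)$, we obtain
\[
\E[W]^2\le2\,\E\bigl[WW'\mathbf 1_{\{Y'\le Y\}}\bigr]
\le2K\,\E\bigl[W\min(Y,1)\bigr]\le2K\,\E[YG],
\]
where the last step uses $|y-1|\min(y,1)\le y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $f(X)=g+h$, where $g:=\frac12(f(X)+f(-X))$ and $h:=\frac12(f(X)-f(-X))$. Then
\[
|g|+|h|=\max\bigl(|f(X)|,|f(-X)|\bigr)\le1 .
\]
Put $d:=\E[Y|g|]\in[0,1]$ and $D:=\E[(Y-1)g]$. Odd functions of $X$ have mean zero
and $\E[Y]=1$, so
\begin{align*}
|\E[SR]|&=t\,|\E[Sh]|\le t\,\E[Y(1-|g|)]=t(1-d),\\
\E[YR]&=1+t\,\E[Yg]\ge1-td>0,\\
\E[(Y-1)R]&=tD .
\end{align*}
It therefore suffices to show that $t^2D^2$ is at most
\begin{equation}\label{eq:convex}
(1-td)^2-(1-d)^2=d\cdot(1-t)^2+(1-d)\cdot(1-t^2)\,d .
\end{equation}
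Lemma~\ref{lem:moment} with $G=|g|$, followed by \eqref{eq:t}, gives the two bounds
\[
t^2D^2\le K^2t^2\le(1-t)^2
\qquad\text{and}\qquad
t^2D^2\le2Kt^2d\le2t(1-t)\,d\le(1-t^2)\,d .
\]
The right side of \eqref{eq:convex} is a convex combination of these two bounds.
This proves the lemma, and with it Theorem~\ref{thm:main}.
\end{proof}

\subsection{General symmetric location models}\label{sec:general}

The proof of Lemma~\ref{lem:key} used only that $X$ is symmetric, that $S$ is an odd
function of $X$, and that $Y=|S|$ satisfies \eqref{eq:Y}. This gives the following
extension.

\begin{theorem}\label{thm:general}
Let $p$ be a positive, even, continuously differentiable density on $\R$ with
$m:=\int|p'|<\infty$. Let $s:=-p'/p$, and let $\cP_p$ be the location model
generated by $p$. Suppose that $X\sim p$ satisfies $P(|s(X)|\le my)\le Ky$ for some
$K>0$ and all $y\ge0$. If $\epsilon\le\log(1+2/K)$, then for every $\theta\in\R$,
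\[
\max_{Q\in\cQ_\epsilon}I_\theta(Q\cP_p)
=m^2\left(\frac{e^\epsilon-1}{e^\epsilon+1}\right)^2,
\]
and the maximum is attained by randomized response applied to $\sgn s(x-\theta)$.
\end{theorem}

\begin{proof}
Again take $\theta=0$, and set $S:=s(X)/m$. This is an odd function of $X$, and
\eqref{eq:Y} and \eqref{eq:t} hold by assumption. Since $p'$ is integrable, the map
$\theta\mapsto p(\cdot-\theta)$ is differentiable in $L^1$. This justifies the
differentiation in Subsection~\ref{sec:FI}, so the output score is
$\E[s(X)\mid Z]$ and \eqref{eq:FI} holds. The rest of Subsection~\ref{sec:proof}
applies unchanged.
\end{proof}

For $N(\theta,\sigma^2)$ with known variance we have $m=\sqrt{2/\pi}/\sigma$ and
$K=2/\pi$. The maximal information is then $2t^2/(\pi\sigma^2)$ for
$\epsilon\le\log(1+\pi)$, which extends the bound in Theorem~3 of \citet{KS25} to
this range. For the standard logistic density, $s(X)=\tanh(X/2)$ is uniform on
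$(-1,1)$. Hence $m=K=1/2$, and the sign mechanism is optimal for
$\epsilon\le\log5$, with information $t^2/4$.

\section{Discussion}

We have derived the optimality of the sign mechanism from two properties of the
Gaussian score: it is symmetric, and it has little mass near zero. The second
property enters through the constant $K$, which gives the range
$\epsilon\le\log(1+2/K)$.

Some restriction on $\epsilon$ is necessary. As \citet{KS25} point out, the
information of the sign mechanism tends to $2/\pi$ as $\epsilon\to\infty$, and so
falls short of the non-private value $1$. We do not claim that $\log(1+\pi)$ is the
point at which optimality ends, and the argument given here does not locate that
point.

\end{document}
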